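\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\widehat{\mathcal{E}}_n}
\newcommand{\SMDA}{\widehat{\textrm{S-MDA}}_{M,n}}
\newcommand{\mtry}{\mathtt{mtry}}

\title{\textbf{Sobol-MDA for deep random forests: inconsistency, and a sharp depth threshold via branching random walks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sobol-MDA of B\'enard, Da Veiga and Scornet estimates total Sobol indices by projecting the trees of a fitted random forest along one covariate. It was proved consistent for trees with a logarithmic number of leaves, but it is used with deep trees, whose noise is expected to disappear by averaging. We ask whether averaging still has this effect after projection, and show that it does not. For CART forests grown on subsamples of order $n$, the Sobol-MDA is inconsistent in a linear model with independent uniform covariates, however many trees are used. This happens at depths where each tree, the permutation importance, and retraining are all consistent. The reason is that the sides of a projected cell are set by the maxima of a branching random walk. These maxima have bounded fluctuations, so all projected trees average the same few observations. We find the depth at which consistency is lost, up to a bounded number of levels. With one candidate covariate per node, it corresponds to $n^{\alpha^\star}$ leaves, where $\alpha^\star$ is explicit and decreases to $1/e$ with the dimension. The bias is not a common shift: the most influential covariate can be ranked last with probability tending to one.
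\end{abstract}

\noindent\textbf{Keywords:} Branching random walk; Projected forests; Random forests; Sobol-MDA; Variable importance; Variable selection

\section{Introduction}

Random forests \citep{breiman2001} owe much of their popularity to how little tuning they need. Trees are grown deep, each of them overfits, and aggregation removes much of the resulting noise. Forests are also hard to read, and are usually interpreted through variable importance measures. \citet{bds} showed that the best known of these, the mean decrease accuracy (MDA), misses the total Sobol index when covariates are dependent. They proposed the Sobol-MDA as a replacement. It eliminates a covariate by projecting each tree partition along it, and so avoids retraining the forest.

A projected partition is an overlay of many pieces of the tree. It can have far more cells than the tree has leaves, and so a projected tree can overfit when the original does not. This would be harmless if aggregation worked for projected trees as it does for ordinary ones. We therefore ask: \emph{does a forest keep its diversity when it is projected?} First, we review the guarantees available for projected forests. Second, we give a negative answer for CART forests in the linear model, and deduce that the Sobol-MDA is inconsistent beyond a critical depth, which we determine. Finally, we draw the consequences for variable selection. The forests we study are not honest: the same responses choose the splits and make the predictions. All proofs are in the Supplementary Material.

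\section{Context and Objectives}

\subsection{Projected Forests}

The total Sobol index of $X^{(j)}$ in the model $Y=m(X)+\varepsilon$ is
\[
ST^{(j)}=\E\{\V(m(X)\mid X^{(-j)})\}/\V[Y],
\]
where $X^{(-j)}$ is $X$ without its $j$-th component. Let $a_n$ be the subsample size and $t_n$ the number of leaves. \citet{bds} analyze the MDA under the condition $t_n(\log a_n)^9/a_n\to0$, their Assumption 3, which comes from \citet{sbv}. Their consistency theorem for the Sobol-MDA requires instead $2^{t_n}(\log a_n)^9/a_n\to0$, their Assumption 6. It also uses two small changes to the algorithm, their Assumption 5: each child receives at least a fraction $\gamma$ of its parent's observations, and a single candidate covariate is drawn with probability $\delta$.

Projected forests have since been used in several other methods, and each guarantee we know rules out overfitting by assumption. \citet{shaff} estimate Shapley effects and keep the condition on $2^{t_n}$. \citet{amoukou} require more than $\sqrt n$ observations in each projected cell. \citet{drf} use honest trees and subsamples of size $n^\beta$ with $\beta<1$. In practice, trees are deep and subsamples are of order $n$. To our knowledge, no inconsistency result is available for the Sobol-MDA. Ours does not contradict the theorem of \citet{bds}, but it shows that their Assumption 6 cannot be relaxed to their Assumption 3.

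\subsection{Tree Diversity and Branching Random Walks}

Aggregation reduces variance because the leaves containing a given point have different shapes in different trees. For centered forests, this yields a logarithmic gain \citep{biau2012,klusowski}, and for median forests it is enough to make interpolating trees consistent \citep{arnould}. Conversely, \citet{tang} show that deep forests lacking diversity are inconsistent. For recent negative results on deep forests themselves, see \citet{deep}. In our main setting the original trees are consistent, and the failure is created by the projection alone.

The nodes met by a line parallel to an axis form a branching process, as in the analysis of partial match queries \citep{flajolet}. We show that the sides of a projected cell are governed by the extreme particles of an associated branching random walk. \citet{dekking} gave a short proof that such extremes are tight when all particles move according to the same law. This is not the case here, because CART chooses a direction according to the current shape of the cell, as in the balanced allocations of \citet{azar}. We extend their argument by means of a monotonicity property.

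\section{Sobol-MDA Theoretical Limitations}

\subsection{Sobol-MDA Definitions}

\begin{assumption}\label{A1}
In the \emph{continuous model}, $X^{(1)},\dots,X^{(p)}$ are independent and uniform on $[0,1]$, and $Y=\sum_{k=1}^p\beta_kX^{(k)}+\varepsilon$. The noise is centered, sub-Gaussian, independent of $X$, and has variance $\sigma^2$. The $\beta_k$ are nonzero, and $\log_2|\beta_k/\beta_l|\notin\mathbb Z$ for $1\le k<l\le p$. In the \emph{mixed model}, a term $\beta_0X^{(0)}$ is added, where $X^{(0)}$ is a further independent covariate, uniform on $\{0,1\}$, and $|\beta_0|>\max_{k\ge1}|\beta_k|$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.
\end{assumption}

The continuous model satisfies the distributional assumptions of \citet{bds}. The condition on the ratios excludes ties between covariates, and holds for almost every $\beta$. Unless stated otherwise, our results apply to both models.

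Each of the $M$ trees is grown on $a_n$ in-bag observations drawn without replacement, down to depth $d_n$, and so has at most $2^{d_n}$ leaves. The value $d_n=\infty$ means that there is no depth limit. Independently at each node, a number $\mtry\in\{1,\dots,p\}$ is drawn from a fixed law, and then a uniform set of $\mtry$ candidate covariates. The binary covariate is no longer a candidate below a split on it. The node is split by maximizing the CART criterion over the admissible cuts on the candidates, if there are any. A cut is admissible if each child receives at least $N_0$ in-bag observations, and at least a fraction $\gamma$ of those of the node. Here $N_0\ge1$ and $\gamma\in[0,1/2)$ are fixed. A constant $\mtry$ and $\gamma=0$ give Breiman's splitting rule.

Fix a covariate $j$ and a value $z$ of $X^{(-j)}$. The \emph{fibre} of $z$ at level $d$ is the set of nodes of level $d$ that meet $\{x:x^{(-j)}=z\}$, terminal nodes being copied down to the later levels. The \emph{projected cell} $\widehat C_d(z)$ is the intersection of their projections along direction $j$. These cells decrease with $d$. The projected tree $m_n^{(-j)}(z)$ is the average in-bag response in the last of them that holds at least $\nu_n$ in-bag observations. For $\nu_n=1$, this is the Projected-CART of \citet[Algorithm 3 and Remark 2]{bds}.

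\begin{definition}[Sobol-MDA, \citealp{bds}]
Let $\Lambda_i$ be the set of trees for which observation $i$ is out-of-bag. Let $\widehat Y_i$ and $\widehat Y_i^{(-j)}$ be the averages over $\Lambda_i$ of the original and projected predictions at $X_i$, with value zero if $\Lambda_i$ is empty. With $\hat\sigma_Y^2$ the sample variance of $Y$, set
\[
\Err=\frac1n\sum_{i=1}^n(Y_i-\widehat Y_i)^2,\qquad
\Err^{(-j)}=\frac1n\sum_{i=1}^n(Y_i-\widehat Y_i^{(-j)})^2,\qquad
\SMDA(X^{(j)})=\frac{\Err^{(-j)}-\Err}{\hat\sigma_Y^2}.
\]
\end{definition}

We compare each CART tree with the \emph{theoretical tree} that uses the same candidate sets. Nodes of both trees are labelled by binary words $u$, of length $|u|$. In the theoretical tree, $s_k(u)$ is the number of splits on covariate $k$ above $u$. The node $u$ is split on $X^{(0)}$ if this covariate is a candidate. Otherwise, it is split at the midpoint of the candidate $k$ that maximizes $|\beta_k|2^{-s_k(u)}$. That population splits are central in the linear model was noted by \citet{biau2012}. We write $\F_d$ and $C_d(z)$ for the fibre and the projected cell of the theoretical tree. With the same subsample, depth limit and stopping rule, they define a prediction $m_n^{\star(-j)}(z)$, which is a weighted average of responses.

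\begin{definition}[Weight concentration]
Let $W_{ii'}$ be the expected weight of $Y_{i'}$ in $m_n^{\star(-j)}(X_i^{(-j)})$, given the data and given that $i$ is out-of-bag. We set
\[
Q_n^{(j)}=\E\Big[\sum_{i'\neq1}W_{1i'}^2\Big].
\]
\end{definition}

Thus $1/Q_n^{(j)}$ is the effective number of observations averaged by an \emph{infinite} projected forest. The number $Q_n^{(j)}$ is deterministic, and does not depend on the noise, on $\gamma$, or on $N_0$.

\subsection{Sobol-MDA Inconsistency}

\begin{assumption}\label{A2}
For a fixed $\kappa>0$, we have $\kappa\le a_n/n\le1-\kappa$. Moreover $1\le\nu_n\le\log n$, $d_n\to\infty$, and $M\to\infty$ at an arbitrary rate.
\end{assumption}

\begin{assumption}\label{A3}
One of the following two conditions holds.
\begin{itemize}
\item[(a)] $\mtry=1$ and $p\ge10$. We then set $v=\inf_{\theta>0}\theta^{-1}\log(1+e^\theta/p)$.
\item[(b)] For some $1\le q\le p-1$, the number $\lambda=q\log_2\{\binom pq/\P(\mtry=q)\}$ is at most $p/15$. We then set $v=(\lambda+1)/(p\lambda+q)$.
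\end{itemize}
In both cases, we define $\alpha^\star=1/\{(p-1)v\}$.
\end{assumption}

With $q=1$, condition (b) covers the forests of \citet{bds}, whatever the default value of $\mtry$, as soon as $p\ge15\log_2(p/\delta)$. An example is $p=200$ and $\delta=0.05$. It also covers Breiman's rule when $15\,\mtry^2\log_2p\le p$. We always have $\alpha^\star<p/(p+3)$, by Lemma \ref{L1}.

The smallest possible error of a prediction made without $X^{(j)}$ is $\sigma^2+\V[Y]ST^{(j)}$. Our first result shows that the projected forest does not reach it.

\begin{theorem}\label{T1}
If Assumptions \ref{A1}--\ref{A3} are satisfied, then for all $j\in\{1,\dots,p\}$,
\begin{equation}\label{expansion}
\Err^{(-j)}-\big(1+Q_n^{(j)}\big)\big(\sigma^2+\V[Y]ST^{(j)}\big)\overset{\mathbb L^1}{\longrightarrow}0 .
\end{equation}
If in addition $\nu_n$ is constant and $\liminf d_n/\log_2n>\alpha^\star$, then $\liminf Q_n^{(j)}>0$.
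\end{theorem}

Theorem \ref{T1} includes fully grown trees. The projected cells run out of observations while the nodes of the fibre still hold a power of $n$ of them, so the bottom of the tree is never read. The theorem also applies to the explained variance estimate of \citet{shaff} for the set of all covariates but $j$, which is $1-\Err^{(-j)}/\hat\sigma_Y^2$. To pass to the Sobol-MDA, we must control the error of the original forest.

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A3} are satisfied, that $\nu_n$ is constant, and that either
\begin{itemize}
\item[(i)] $\liminf d_n/\log_2n>\alpha^\star$ and $2^{d_n}(\log n)^2/n\to0$; or
\item[(ii)] $d_n=\infty$, the noise is bounded, and the minimal leaf size $N_0$ is a large enough constant.
\end{itemize}
Then there is $b>0$ such that, for all $j\in\{1,\dots,p\}$,
\[
\P\big\{\SMDA(X^{(j)})\ge ST^{(j)}+b\big\}\longrightarrow1 .
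\]
\end{theorem}

In regime (i), each tree is $\mathbb L^2$-consistent, by Lemma \ref{L6}. This is the only property of the forest used in the proof of Corollary 1 of \citet{bds}. In the continuous model, the permutation MDA of the very same forest, suitably normalized, therefore converges to $ST^{(j)}$. Retraining is consistent as well, since Lemma \ref{L6} still applies when the removed covariate is absorbed into the noise. Regime (ii) shows that increasing the leaf size regularizes the forest, but not its projection.

\subsection{Sobol-MDA Analysis}

Along a covariate $k\neq j$, the sides of the nodes of $\F_d$ are nested dyadic intervals around $z^{(k)}$. The corresponding side of $C_d(z)$ is the shortest of them, and has length $2^{-R_k(d)}$, where
\[
R_k(d)=\max_{u\in\F_d}s_k(u).
\]
We use this notation for all $k$. A node of the fibre has two children in the fibre when it is split on $j$, and one otherwise. Thus $R_k(d)$ is the maximum of a branching walk, whose law does not depend on $z$. This has two consequences.

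First, $R_k(d)$ exceeds the typical count $d/p$ by an amount linear in $d$, so projected cells are polynomially smaller than leaves. Second, maxima are much more concentrated than counts. When $\mtry=1$, the count along a single path fluctuates on the scale $\sqrt d$, and leaves from different trees have very different shapes. The next result shows that projection erases these differences.

\begin{proposition}\label{P1}
In the continuous model, for any law of $\mtry$ and all $k\ne j$,
\[
\sup_{d\ge0}\E\big|R_k(d)-\E[R_k(d)]\big|<\infty .
\]
\end{proposition}

At the level where they hold a bounded number of observations, the projected cells of most trees are therefore comparable to one and the same box. The projected forest then behaves like a nearest neighbor estimate with a bounded number of neighbors. Proposition \ref{P1} also identifies this level. We set
\[
\rho_j(d)=\sum_{k\neq j}\E[R_k(d)],
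\]
computed in the continuous model, and $\rho_j(\infty)=\infty$.

\begin{theorem}\label{T3}
In the continuous model, suppose that Assumptions \ref{A1}--\ref{A3} are satisfied, that $\nu_n$ is constant, and that $2^{d_n}(\log n)^2/n\to0$. Then
\[
\SMDA(X^{(j)})\overset{p}{\longrightarrow}ST^{(j)}\iff \log_2n-\rho_j(d_n)\longrightarrow+\infty .
\]
\end{theorem}

\begin{corollary}\label{C1}
In the setting of Theorem \ref{T3}, under Assumption \ref{A3}-(a), let $2^{d_n}=n^{\alpha+o(1)}$. The Sobol-MDA is consistent if $\alpha<\alpha^\star$, and inconsistent if $\alpha>\alpha^\star$. As $p\to\infty$, $\alpha^\star$ decreases to $1/e$.
\end{corollary}

For $p=10$, we have $\alpha^\star\approx0.466$. Hence $\sqrt n$ leaves are already too many.

\section{Variable Selection}

\subsection{Objectives}

The Sobol-MDA was designed for recursive feature elimination, which discards the covariate of least importance at each step. A bias common to all covariates would not affect this procedure. However, the bias of Theorem \ref{T1} comes from the branching of the fibre, and the fibre of a binary covariate never has more than two nodes. This suggests a preference for continuous covariates, a flaw known for impurity importance \citep{strobl}, where it has a different cause.

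\subsection{Ranking Inconsistency}

In the mixed model, $ST^{(0)}/ST^{(j)}=3\beta_0^2/\beta_j^2$. The binary covariate is thus the most influential one, by a factor that can be as large as we wish.

\begin{theorem}\label{T4}
In the mixed model, suppose that Assumptions \ref{A1}--\ref{A3} are satisfied, that $\nu_n$ is constant, and that $2^{d_n}=n^{\alpha+o(1)}$ with $\alpha^\star<\alpha<p/(p+3)$. Then $\SMDA(X^{(0)})\overset{p}{\longrightarrow}ST^{(0)}$. Moreover, there is $\sigma_0<\infty$, not depending on the law of the noise, such that for $\sigma>\sigma_0$,
\[
\P\Big\{\SMDA(X^{(0)})<\min_{1\le j\le p}\SMDA(X^{(j)})\Big\}\longrightarrow1 .
\]
\end{theorem}

Recursive feature elimination then starts by discarding the most influential covariate. No constant minimal size of the projected cells prevents this. On the other hand, in our models, a minimal size that grows arbitrarily slowly is enough.

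\begin{corollary}\label{C2}
If Assumptions \ref{A1}--\ref{A3} are satisfied, $2^{d_n}(\log n)^2/n\to0$, and $\nu_n\to\infty$, then $\SMDA(X^{(j)})\overset{p}{\longrightarrow}ST^{(j)}$ for all $j\in\{1,\dots,p\}$.
\end{corollary}

\begin{remark}[Scope]
Our results are asymptotic. The lower bound on $Q_n^{(j)}$ given by the proof is very small, the resulting $\sigma_0$ is very large, and we make no claim on the size of the bias at usual sample sizes. Assumption \ref{A3} does not cover $\mtry=p/3$ when $\delta=0$. For fully grown trees with small $N_0$, we determine the behavior of $\Err^{(-j)}$, but not that of $\Err$.
\end{remark}

\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

Throughout, $c$ and $C$ are positive constants that may change from line to line, and depend neither on $n$ nor on the level $d$. We write $\|s\|=\max_{1\le k\le p}s_k$. For a box $A$, in the space of $X$ or of $X^{(-j)}$, $\mu(A)$ is its probability and $N(A)$ its number of in-bag observations. The counts of the level-$d$ theoretical node containing $X$ are denoted by $S(d)$. They form a Markov chain whose law does not depend on $X$. Given $X^{(-j)}=z$ and the tree, $X$ falls in $u\in\F_d$ with probability $2^{-s_j(u)}$. Hence, for all $\phi\ge0$,
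\begin{equation}\label{many}
\sum_{u\in\F_d}2^{-s_j(u)}=1,\qquad
\E\Big[\sum_{u\in\F_d}2^{-s_j(u)}\phi(s(u))\Big]=\E[\phi(S(d))].
\end{equation}

\section{Proof of Theorems \ref{T1}--\ref{T4}}

We state six lemmas and deduce the theorems from them. The lemmas and Proposition \ref{P1} are proved in the following sections. Assumptions \ref{A1} and \ref{A2} are always in force.

\begin{lemma}\label{L1}
Let $\bar v=\log\{1+(2e-1)/p\}$ and $\epsilon>0$. The following hold with probability $1-O(e^{-cd})$.
\begin{itemize}
\item[(a)] $|S_k(d)-d/p|\le\epsilon d$ for $1\le k\le p$, and $S_0(d)=1$ in the mixed model.
\item[(b)] For $1\le k\le p$, we have $R_k(d)\le(\bar v+\epsilon)d$ if $j\ge1$, and $R_k(d)\le(1/p+\epsilon)d$ if $j=0$.
\item[(c)] Under Assumption \ref{A3}, $R_k(d)\ge(v-\epsilon)d$ for all distinct $j,k\ge1$.
\end{itemize}
Moreover, Assumption \ref{A3} implies that $\alpha^\star<1/(1+3\bar v)<p/(p+3)$.
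\end{lemma}

\begin{lemma}\label{L2}
Fix a tree and $\eta>0$. For large $n$, the following holds on an event $\Omega_n$ of probability $1-O(1/n)$. Every theoretical node $u$ with $|u|\le d_n$ and
\begin{equation}\label{signal}
|u|+3\|s(u)\|\le(1-\eta)\log_2n
\end{equation}
is a node of the CART tree, and its ancestors are split on the same covariates in both trees. For $1\le k\le p$, the endpoints of its $k$-th side differ between the two trees by at most $n^{-\eta/5}2^{-s_k(u)}$.
\end{lemma}

\begin{lemma}\label{L3}
Suppose that either $j\ge1$ and Assumption \ref{A3} holds, or $j=0$ and $\limsup d_n/\log_2n<p/(p+3)$. If $Z$ is an independent copy of $X^{(-j)}$, then
$\E[\{m_n^{(-j)}(Z)-m_n^{\star(-j)}(Z)\}^2]\to0$.
\end{lemma}

\begin{lemma}\label{L4}
Under the conditions of Lemma \ref{L3}, the convergence \eqref{expansion} holds.
\end{lemma}

\begin{lemma}\label{L5}
(a) We have $Q_n^{(j)}\le1/\nu_n$. If $n\mu(C_{d_n}(Z))\to\infty$ in probability, then $Q_n^{(j)}\to0$.

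(b) Let $j\ge1$, and let $\nu_n=\nu$ be constant. For every $A\ge0$, there is $c>0$ such that, for large $n$, $\rho_j(d_n-1)\ge\log_2n-A$ implies $Q_n^{(j)}\ge c$.
\end{lemma}

\begin{lemma}\label{L6}
(a) If $2^{d_n}(\log n)^2/n\to0$, each tree is $\mathbb L^2$-consistent, and $\Err\to\sigma^2$ in $\mathbb L^1$.

(b) If the noise is bounded and $N_0\ge2$, then $\Err^{1/2}\le\sigma+C(\log N_0/N_0)^{1/4}+o_p(1)$, where $C$ does not depend on $N_0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
The first statement is Lemma \ref{L4}. Lemma \ref{L1}-(c) gives $\liminf\rho_j(d)/d\ge(p-1)v=1/\alpha^\star$. Under the depth condition, $\rho_j(d_n-1)\ge\log_2n$ for large $n$, and Lemma \ref{L5}-(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $ST^{(j)}>0$, Theorem \ref{T1} gives $b'>0$, not depending on $N_0$, such that $\Err^{(-j)}\ge\sigma^2+\V[Y]ST^{(j)}+b'-o_p(1)$. By Lemma \ref{L6}, $\Err\le\sigma^2+b'/2+o_p(1)$ in regime (i), and in regime (ii) when $N_0$ is large enough. We conclude using $\hat\sigma_Y^2\to\V[Y]$.
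\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} and Corollary \ref{C2}]
By Lemmas \ref{L4} and \ref{L6}-(a),
\begin{equation}\label{smda}
\SMDA(X^{(j)})=ST^{(j)}+Q_n^{(j)}\Big(\frac{\sigma^2}{\V[Y]}+ST^{(j)}\Big)+o_p(1).
\end{equation}
Consistency is thus equivalent to $Q_n^{(j)}\to0$, and Corollary \ref{C2} follows from Lemma \ref{L5}-(a). In the continuous model, Proposition \ref{P1} gives $-\log_2\mu(C_d(Z))=\rho_j(d)+O_p(1)$. If $\log_2n-\rho_j(d_n)\to\infty$, Lemma \ref{L5}-(a) shows that $Q_n^{(j)}\to0$. Otherwise, this difference is bounded above along a subsequence. The increments of $\rho_j$ lie in $[0,p]$, so Lemma \ref{L5}-(b) bounds $Q_n^{(j)}$ from below along that subsequence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
By \eqref{hkb} below and bounded convergence, $\rho_j(d)/d\to1/\alpha^\star$, and Theorem \ref{T3} applies. The behavior of $\alpha^\star$ in $p$ is established at the end of the proof of Lemma \ref{L1}.
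\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Equation \eqref{smda} now holds for all $j\in\{0,\dots,p\}$. For $j=0$, Lemma \ref{L1}-(b) gives $\mu(C_{d_n}(Z))\ge2^{-(1+p\epsilon)d_n}$ with probability tending to one. Since $\alpha<1$, Lemma \ref{L5}-(a) yields $Q_n^{(0)}\to0$, which proves the first statement. Next, $Q_\star=\min_{j\ge1}\liminf_nQ_n^{(j)}$ is positive by Theorem \ref{T1}, and does not depend on the noise. For $j\ge1$,
\[
\V[Y]\big\{\SMDA(X^{(j)})-\SMDA(X^{(0)})\big\}\ge Q_\star\sigma^2-\beta_0^2/4-o_p(1).
\]
It suffices to take $\sigma_0^2=\beta_0^2/(4Q_\star)$.
\end{proof}

\section{Analysis of the Theoretical Tree}

Set $w_k=s_k-\log_2|\beta_k|$ for $k\ge1$. These numbers are always distinct, and among continuous candidates the theoretical tree selects the one with the smallest $w_k$.

\begin{proof}[Proof of Lemma \ref{L1}]
We use an exponential potential, as is customary for balanced allocations \citep{peres}. For $b>1$, let $\Psi=\sum_{k=1}^pb^{w_k}$. A split increases $\Psi$ by at most $b-1$ times the average of $b^{w_k}$ over the continuous candidates, and by zero if there are none. The candidate set is exchangeable, so the expected increase is at most $(b-1)\Psi/p$. Therefore
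\begin{equation}\label{potential}
\E\big[b^{\|S(d)\|}\big]\le C\{1+(b-1)/p\}^d .
\end{equation}

(a) With $b$ close to $1$, Markov's inequality gives $\|S(d)\|\le(1+\epsilon)d/p$ with probability $1-O(e^{-cd})$. The lower bounds follow from $\sum_{k\ge1}S_k(d)\ge d-1$. As long as $X^{(0)}$ has not been used, it is selected with probability at least $1/(p+1)$ at each level.

(b) For $j\ge1$, we combine \eqref{many} with \eqref{potential} for $b=2e$:
\[
\P\{R_k(d)>x\}\le\E\big[2^{S_j(d)}\mathbf 1_{\|S(d)\|>x}\big]\le e^{-x}\E\big[(2e)^{\|S(d)\|}\big]\le Ce^{\bar vd-x}.
\]
For $j=0$, the first inequality still holds, $2^{S_0(d)}\le2$, and we use (a).

(c) We may take $\epsilon$ small. Call a node of $\F_{d_1}$ \emph{typical} if its counts satisfy (a) at level $d_1$. By \eqref{many} and Markov's inequality, typical nodes carry at least half of the weights $2^{-s_j(u)}$, with probability $1-O(e^{-cd_1})$. There are then at least $2^{(1/p-\epsilon)d_1-1}$ of them. Given the first $d_1$ levels, their subtrees are independent and involve only continuous covariates.

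Under Assumption \ref{A3}-(b), take $d_1=\lfloor dp\lambda/(p\lambda+q)\rfloor$ and $L=\lfloor(1/p-2\epsilon)d_1/\lambda\rfloor$, so that $d_1+qL\le d$. Fix a set $G$ of $q$ continuous covariates containing $k$ but not $j$. Below a typical node, the next $qL$ candidate sets along the fibre all equal $G$ with probability $2^{-\lambda L}$. This happens below at least one typical node, except with probability at most $\exp(-2^{\epsilon d_1-1})$. Each block of $q$ such splits raises $\min_{l\in G}w_l$ by at least one. Hence
\[
R_k(d)\ge(1/p-\epsilon)d_1+L-C\ge(v-C\epsilon)d-C .
\]

Under Assumption \ref{A3}-(a), in the continuous model, the counts $s_k$ along the fibre form a branching random walk. A particle has two children at its own position with probability $1/p$, one child displaced by $1$ with probability $1/p$, and one child at its own position otherwise. We use the Hammersley--Kingman--Biggins theorem \citep[see][]{biggins}. It states that, for a supercritical branching random walk that never dies out and whose displacements $\xi$ satisfy $\varphi(\theta)=\E\sum e^{\theta\xi}<\infty$ for all $\theta\ge0$, the maximum at time $d$ divided by $d$ converges almost surely to $\inf_{\theta>0}\theta^{-1}\log\varphi(\theta)$. Here $\varphi(\theta)=1+e^\theta/p$, so
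\begin{equation}\label{hkb}
R_k(d)/d\longrightarrow v\quad\text{almost surely.}
\end{equation}
In either model, take $d_1=\lfloor\epsilon d\rfloor$. For large $d$, each typical node has, independently and with probability at least $1/2$, a descendant in $\F_d$ with $s_k\ge(v-\epsilon)(d-d_1)$. Since $\epsilon$ is arbitrary, (c) follows in both cases.

It remains to compare the constants. The inequality $\bar v>1/p$ follows from $e^{1/p}\le1+(e-1)/p$. We must show that $(p-1)v>1+3\bar v$. In case (b), $p/15\ge\lambda\ge q\log_2p$, which forces $p\ge64$ and $\lambda\ge6q$. Then
\[
(p-1)v-1=\frac{p-\lambda-1-q}{p\lambda+q}\ge\frac{14-1/3}{p(1+1/384)}>\frac{3(2e-1)}p\ge3\bar v .
\]
In case (a), $p\log(1+e^\theta/p)$ increases with $p$. So $(p-1)v$ increases while $\bar v$ decreases, and it suffices to treat $p=10$. Let $H(x)=-x\log x-(1-x)\log(1-x)$. By concavity of the logarithm, $\log(1+e^\theta/p)\ge x\theta+H(x)-x\log p$ for $x\in(0,1)$. Hence $v\ge x$ whenever $H(x)\ge x\log p$. Since $H(0.235)>0.545>0.235\log10$, we get $9v\ge2.115>2.102>1+3\bar v$. Finally, $\theta=1$ gives $pv\le e$. For any $y<e$, the choice $x=y/p$ gives $pv\ge y$ for large $p$. Thus $\alpha^\star$ decreases to $1/e$.
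\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Fix an integer $x$. Start the fibre from a node with counts $s\in\mathbb N^p$, and let $F_s^d(x)$ be the probability that all its descendants in the fibre, $d$ levels below, have $k$-th count at most $x$. We claim that
\[
\Phi_s^d=\{F_s^d(x)\}^{2^{s_j}}
\]
is nonincreasing in $s$ for the coordinatewise order. This is clear for $d=0$. Let $K$ be the covariate selected at the first node, and $e_K$ the corresponding basis vector. The node has two independent subtrees in the fibre if $K=j$, and one otherwise. In both cases, the conditional probability of the event equals $(\Phi^d_{s+e_K})^{2^{-s_j}}$. Therefore
\begin{equation}\label{powermean}
\Phi_s^{d+1}=\Big(\E\big[(\Phi^d_{s+e_K})^{2^{-s_j}}\big]\Big)^{2^{s_j}}.
\end{equation}
Let $s\le s'$, and let $K,K'$ be selected from the same candidate set. If $s'_K=s_K$, then $K'=K$, because the other counts are at least as large in $s'$. If $s'_K>s_K$, then $s+e_K\le s'$. Either way, $s+e_K\le s'+e_{K'}$. Now \eqref{powermean} is a power mean of order $2^{-s_j}$, and power means increase with their argument and with their order. The claim follows by induction.

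Write $F^d=F_0^d(x)$ and $\mathbf e=(1,\dots,1)$. The selection rule is invariant under $s\mapsto s+\mathbf e$, so $\Phi^d_{\mathbf e}=\{F_0^d(x-1)\}^2\le(F^d)^2$. The claim then gives
\[
F_s^d(x)\le(F^d)^{2^{-s_j}}\ \text{ for all } s,\qquad
F_s^d(x)\le(F^d)^{2\cdot2^{-s_j}}\ \text{ for } s\ge\mathbf e .
\]
By Lemma \ref{L1}-(a), we can fix $r$ such that $\P\{S(r)\ge\mathbf e\}\ge1/2$. Let $T=\sum_{u\in\F_r}2^{-s_j(u)}\mathbf 1_{s(u)\ge\mathbf e}$. By \eqref{many}, $T\in[0,1]$ and $\E[T]\ge1/2$. Conditioning on the first $r$ levels, and using convexity in $T$, we obtain
\[
F^{d+r}=\E\Big[\prod_{u\in\F_r}F^d_{s(u)}(x)\Big]\le\E\big[(F^d)^{1+T}\big]\le F^d-\tfrac12F^d(1-F^d).
\]
We conclude as in \citet{dekking}. Let $R'$ be an independent copy of $R_k(d)$. Summing over $x\in\mathbb Z$ gives
\[
\tfrac14\E|R_k(d)-R'|=\tfrac12\sum_xF^d(1-F^d)\le\E[R_k(d+r)]-\E[R_k(d)]\le r .
\]
By Jensen's inequality, $\E|R_k(d)-\E[R_k(d)]|\le4r$.
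\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
(a) By Jensen's inequality, $Q_n^{(j)}\le\E[1/N]$, where $N$ is the in-bag count of the cell used for prediction. This count is at least $\nu_n$, and at least $N(C_{d_n}(Z))$.

(b) Consider first the continuous model, and write $Z_i=X_i^{(-j)}$. Let $d\le d_n-1$ be the first level with $\rho_j(d)\ge\log_2n-A$. Then $\rho_j(d)=\log_2n+O(1)$. By Proposition \ref{P1} and Markov's inequality, with probability at least $1/2$, all $R_k(d)$, $k\ne j$, lie within a fixed constant of their means. There are thus dyadic boxes $C^{\rm in}(z)\subset C^{\rm out}(z)$, \emph{which do not depend on the tree}, with probabilities in $[c/n,C/n]$, such that for every $z$,
\begin{equation}\label{sandwich}
\P\{C^{\rm in}(z)\subset C_d(z)\subset C^{\rm out}(z)\}\ge1/2 .
\end{equation}
Let $E$ be the event that exactly $\nu$ of $Z_2,\dots,Z_n$ fall in $C^{\rm out}(Z_1)$, and that they all fall in $C^{\rm in}(Z_1)$. Its probability is at least $\binom{n-1}{\nu}(c/n)^\nu(1-C/n)^n$, which is bounded away from zero.

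Condition on a data set in $E$, and on observation $1$ being out-of-bag. With probability at least $c_1=(\kappa/2)^\nu/2$, the inclusions in \eqref{sandwich} hold at $Z_1$ and these $\nu$ observations are in-bag. The cell used for prediction is then contained in $C_d(Z_1)$ and holds at least $\nu$ in-bag observations, so it holds exactly these. Each of them therefore has $W_{1i'}\ge c_1/\nu$, and $Q_n^{(j)}\ge\P(E)c_1^2/\nu$.

In the mixed model, the root is split on $X^{(0)}$ with probability at least $1/(p+1)$, and the fibre below it is then that of the continuous model. The same argument applies at level $d+1$, with both boxes restricted to $x^{(0)}=z^{(0)}$, and $c_1$ divided by $p+1$.
\end{proof}

\section{Comparison of CART with the Theoretical Tree}

\begin{proof}[Proof of Lemma \ref{L2}]
We begin with standard uniform bounds over boxes, in the spirit of \citet{wager}. Let $\Omega_n$ be the event that, for all boxes $A$ and for both $h=1$ and $h=m$,
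\begin{equation}\label{conc}
\Big|\sum_{X_i\in A}h(X_i)-a_n\int_Ah\,d\mu\Big|\le C\big\{\sqrt{n\mu(A)\log n}+\log n\big\},\qquad
\Big|\sum_{X_i\in A}\varepsilon_i\Big|\le C\sqrt{N(A)\log n},
\end{equation}
where sums run over in-bag observations. For $C$ large, $\P(\Omega_n^c)=O(1/n)$. Indeed, Bernstein's inequality and a union bound give the first inequality for the polynomially many boxes with endpoints in $\mathbb Z/n$. Every box lies between two of these whose probabilities differ by at most $2p/n$, and we may add a constant to $m$ to make it nonnegative. For the second inequality, we condition on the $X_i$, and apply the sub-Gaussian tail bound to the polynomially many subsets cut out by boxes.

Consider a cut of $A$ into boxes $A_1,A_2$, both holding in-bag observations, and let $\pi=\mu(A_1)/\mu(A)\le1/2$. The square root of the CART criterion and its population version are
\[
\widehat\Gamma=\frac{\sqrt{N(A_1)N(A_2)}}{N(A)}\,|\bar Y_{A_1}-\bar Y_{A_2}|,\qquad
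\Gamma=\sqrt{\pi(1-\pi)}\,|\bar m_{A_1}-\bar m_{A_2}|,
\]
where bars denote in-bag and population means. Let $C_0$ be a large constant. On $\Omega_n$, if $n\mu(A)\ge2C_0\log n$, then
\begin{equation}\label{crit}
|\widehat\Gamma-\Gamma|\le\Delta(A):=C\sqrt{\log n/\{n\mu(A)\}}.
\end{equation}
To see this, suppose first that $n\mu(A_1)\le C_0\log n$. Then $N(A_1)\le C\log n$, $|\bar Y_{A_1}|\le C+C\{\log n/N(A_1)\}^{1/2}$, and $|\bar Y_{A_2}|\le C$. So $\widehat\Gamma$ and $\Gamma$ are both at most $\Delta(A)$. Otherwise, let $\zeta=[\log n/\{n\mu(A_1)\}]^{1/2}$. The three counts have relative error $O(\zeta)$ and the two means have error $O(\zeta)$. Hence $|\widehat\Gamma-\Gamma|\le C\sqrt\pi\,\zeta$, which is \eqref{crit}.

For a cut on a continuous covariate $k$, along a side of length $h_k$, linearity gives
\begin{equation}\label{gain}
\Gamma=\tfrac12|\beta_k|h_k\sqrt{\pi(1-\pi)}\le\tfrac12|\beta_k|h_k\{\tfrac12-(\pi-\tfrac12)^2\},
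\end{equation}
with equality at the midpoint. For the cut on $X^{(0)}$, we have $\Gamma=|\beta_0|/2$.

We now argue by induction on $|u|$, on the event $\Omega_n$. Let $u'$ be a strict ancestor of $u$, and write $s=s(u)$, $s'=s(u')$. The node $u'$ satisfies \eqref{signal}. By induction, its CART cell $A$ has sides $h_k=\{1+O(n^{-\eta/5})\}2^{-s'_k}$, and probability of order $2^{-|u'|}$. Thus $\Delta(A)\le C(2^{|u'|}\log n/n)^{1/2}$, and $\Delta(A)/h_k\to0$ uniformly, by \eqref{signal}.

By \eqref{conc}, the midpoint cuts and the binary cut are admissible. The best value of $\widehat\Gamma$ on a continuous candidate $k$ is therefore $\{1+o(1)\}|\beta_k|2^{-s'_k}/4$, and its value on $X^{(0)}$ is $|\beta_0|/2+o(1)$. By Assumption \ref{A1}, the ratios of these numbers stay away from $1$. So both trees select the same covariate at $u'$. If it is a continuous covariate $k$, \eqref{crit} and \eqref{gain} give $(\pi-1/2)^2\le C\Delta(A)/h_k$. The cut is then within
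\[
C\sqrt{h_k\Delta(A)}\le C\big(2^{|u'|-2s'_k}\log n/n\big)^{1/4}
\]
of the midpoint of the side of $A$. Since $s_k-s'_k\le|u|-|u'|$, we have
\[
|u'|-2s'_k+4s_k\le|u|+3s_k\le(1-\eta)\log_2n .
\]
The above distance is thus at most $C(n^{-\eta}\log n)^{1/4}2^{-s_k}$.

The error on a midpoint is at most the larger of the errors on the two endpoints. The endpoint errors of $u$ are therefore bounded by the sum of these distances over its ancestors. There are at most $\log_2n$ of them, so the sum is at most $n^{-\eta/5}2^{-s_k}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
We say that an event is \emph{likely} if it has probability $1-O(n^{-c})$. If $j\ge1$, choose $\alpha'$ with $\alpha^\star<\alpha'<1/(1+3\bar v)$. If $j=0$, choose $\alpha'$ with $\limsup d_n/\log_2n<\alpha'<p/(p+3)$. Let $\bar d=\lceil\alpha'\log_2n\rceil$ and $D=\min(d_n,\bar d)$. We apply Lemma \ref{L1} to the theoretical tree continued down to level $\bar d$. For some $\eta>0$, it is likely that all nodes of $\F_{\bar d}$ satisfy \eqref{signal}, and, when $j\ge1$, that
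\begin{equation}\label{empty}
\mu(C_{\bar d}(Z))\le n^{-1-\eta}.
\end{equation}
Let $\zeta_n=n^{-\eta/10}$. It is also likely that $\Omega_n$ holds, and that
\begin{equation}\label{far}
\mathrm{dist}(Z^{(k)},2^{-s}\mathbb Z)\ge\zeta_n2^{-s}\quad\text{for all } 0\le s\le D \text{ and all continuous } k\ne j .
\end{equation}
We work on these events. By Lemma \ref{L2}, the endpoints of a node of the fibre, up to level $D$, move by at most $\zeta_n^22^{-s_k(u)}$. By \eqref{far}, none of them crosses $Z^{(k)}$. So the two trees have the same fibres up to level $D$.

For $d\le D$, let $C_d^+$ and $C_d^-$ be obtained from $C_d(Z)$ by lengthening and shortening each continuous side, at both ends, by $2\zeta_n$ times its length. We claim that
\begin{equation}\label{bracket}
C_d^-\subset\widehat C_d(Z)\subset C_d^+ .
\end{equation}
Fix a continuous $k\neq j$, let $R=R_k(d)$, and let $I$ be the $k$-th side of $C_d(Z)$. A node with $s_k(u)=R$ gives the second inclusion. For the first, take any $u\in\F_d$, and let $s=s_k(u)$. If $2^{-R}\le\zeta_n2^{-s}/2$, then by \eqref{far}, $I$ is at distance at least $\zeta_n2^{-s}/2$ from the theoretical endpoints of $u$. It is therefore contained in the CART side of $u$. Otherwise, these endpoints move by at most $\zeta_n^22^{-s}<2\zeta_n2^{-R}$. This proves \eqref{bracket}.

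The boxes $C_d^\pm$ are independent of the in-bag sample, and $\mu(C_d^+\setminus C_d^-)\le C\zeta_n\mu(C_d^+)$. We apply Markov's inequality conditionally on $N(C_d^+)$, and a union bound over $d$. It is thus likely that
\[
N(C_d^+\setminus C_d^-)\le\zeta_n^{1/2}N(C_d^+)\quad\text{for all } d\le D .
\]
If $N(C_d^+)<\zeta_n^{-1/2}$, the cells $C_d(Z)$ and $\widehat C_d(Z)$ then hold the same in-bag observations. If not, both hold more than $\log n\ge\nu_n$ of them. When they are nonempty, their average responses differ by at most $4\zeta_n^{1/2}\max_i|Y_i|$. Finally, if $D<d_n$, then $j\ge1$ and $D=\bar d$, and by \eqref{empty} it is likely that $C_D^+$ is empty.

On a likely event, both predictions are therefore made at the same level, and differ by at most $4\zeta_n^{1/2}\max_i|Y_i|$. They always differ by at most $2\max_i|Y_i|$. Since $\E[\max_iY_i^4]\le C(\log n)^2$, the Cauchy--Schwarz inequality concludes the proof.
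\end{proof}

\section{Analysis of the Out-of-Bag Errors}

Given all subsamples, $X_i$ is an independent test point for every tree in $\Lambda_i$. By Jensen's inequality, a mean square bound for one tree at an independent point thus carries over to the average over $\Lambda_i$. Also, $|\Lambda_i|$ is binomial with mean at least $\kappa M$, so $\P(|\Lambda_i|<\kappa M/2)\to0$.

\begin{proof}[Proof of Lemma \ref{L4}]
Let $Z_i=X_i^{(-j)}$, $g(z)=\E[Y\mid X^{(-j)}=z]$, and
\[
\xi_i=Y_i-g(Z_i)=\beta_j(X_i^{(j)}-1/2)+\varepsilon_i .
\]
The $\xi_i$ are independent, centered and sub-Gaussian, with variance $\tau^2=\sigma^2+\V[Y]ST^{(j)}$. They are independent of the $Z_i$ and of the weights of the theoretical projected trees. In particular, the predictions of these trees have bounded moments.

By Lemma \ref{L3}, we may replace each projected CART tree in $\widehat Y_i^{(-j)}$ by its theoretical version, with an error that vanishes in $\mathbb L^2$. Given the data and $\Lambda_i$, the trees of $\Lambda_i$ are independent and identically distributed. Since $|\Lambda_i|\to\infty$ in probability, we get
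\[
\widehat Y_i^{(-j)}-\sum_{i'\ne i}W_{ii'}Y_{i'}\overset{\mathbb L^2}{\longrightarrow}0 .
\]

Next, we localize the weights. Let $l_n=\min(d_n,\lfloor\log\log n\rfloor)$. Let $B(z)$ be the dyadic cube containing $z$ with continuous sides of length $2^{-\lfloor l_n/(2p)\rfloor}$, and with the binary coordinate fixed if $z$ has one. With probability tending to one, $C_{l_n}(Z_i)\subset B(Z_i)$ by Lemma \ref{L1}-(a). This cell has probability at least $2^{-(p+1)l_n}$, so with probability tending to one it holds at least $\nu_n$ in-bag observations. The cell used for prediction is then contained in $B(Z_i)$.

Define $W^\circ_{ii'}$ as $W_{ii'}$, but with zero weights when the cell used for prediction is not contained in $B(Z_i)$. Then $W^\circ_{ii'}\le W_{ii'}$, and $\E\sum_{i'}(W_{ii'}-W^\circ_{ii'})\to0$. The oscillation of $g$ on $B(Z_i)$ tends to zero. Consequently,
\[
\Err^{(-j)}-\frac1n\sum_{i=1}^nU_i\overset{\mathbb L^1}{\longrightarrow}0,\qquad\text{where}\quad U_i=\Big(\xi_i-\sum_{i'\neq i}W^\circ_{ii'}\xi_{i'}\Big)^2 .
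\]
The $U_i$ are exchangeable, $\E[U_i^4]\le C$, and $\E[U_i]=\tau^2(1+Q_n^{(j)})+o(1)$. It remains to show that $\mathrm{Cov}(U_1,U_2)\to0$.

The projected cells are nested. So the in-bag observations in $B(Z_i)$ and the theoretical tree determine whether the prediction cell lies in $B(Z_i)$ and, if so, which cell it is. Since the subsample is uniform, $U_i$ is a function of $(Z_i,\xi_i)$ and of the unordered collection of the other pairs $(Z_{i'},\xi_{i'})$ with $Z_{i'}\in B(Z_i)$.

With probability tending to one, $B(Z_1)$ and $B(Z_2)$ are disjoint. The number of remaining observations in their union is binomial, with a success probability $\pi_n\to0$. A binomial law with success probability $\pi_n$ is within $\pi_n$, in total variation, of the Poisson law with the same mean \citep{barbour}. For a Poisson sample, the collections in the two cubes are independent. Hence the law of $(U_1,U_2)$ is within $o(1)$ of a product measure, and therefore of the product of its marginals. With the bound on fourth moments, this gives $\mathrm{Cov}(U_1,U_2)\to0$.
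\end{proof}

\begin{proof}[Proof of Lemma \ref{L6}]
Let $L$ be the CART leaf containing an independent point $X$. The error of the tree at $X$ is the in-bag mean $\bar\varepsilon_L$ of the noise, plus a term bounded by the oscillation of $m$ on $L$. For any fixed $d$, Lemma \ref{L2} applies to all nodes of level $d$ when $n$ is large. By Lemma \ref{L1}-(a), the oscillation of $m$ on the theoretical node of level $d$ containing $X$ tends to zero in probability as $d\to\infty$. Since $m$ is bounded, the second term vanishes in $\mathbb L^2$. It remains to control $\bar\varepsilon_L$.

(a) On $\Omega_n$, \eqref{conc} gives $n\mu(L)\le C\{N(L)+\log n\}$ and $\bar\varepsilon_L^2\le C\log n/N(L)$, with $N(L)\ge1$. Hence
\[
\sum_L\mu(L)\bar\varepsilon_L^2\le C\,2^{d_n}(\log n)^2/n\longrightarrow0 .
\]
By the Cauchy--Schwarz inequality, $\Omega_n^c$ contributes $O(n^{-1/2}\log n)$ to the risk. So the tree is $\mathbb L^2$-consistent. It follows that $\widehat Y_i-m(X_i)\to0$ in $\mathbb L^2$, and that $\Err\to\sigma^2$ in $\mathbb L^1$.

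(b) Condition on $X_1,\dots,X_n$. A tree has at most $n/N_0$ leaves. The partition of all $n$ observations that it induces is determined by its shape, its splitting covariates, and the total numbers $n_L$ of observations in its leaves. Consider the vectors $h\in\{-1,1\}^n$ that are constant on the leaves of some such tree. Their number is at most
\[
\sum_{t\le n/N_0}\{8(p+1)\}^t\binom nt\le e^{\omega n},\qquad\text{where}\quad\omega=C\log N_0/N_0 .
\]
We apply the inequality of \citet{hoeffding} to the noise, and to sampling without replacement. With probability tending to one, for all these $h$,
\[
\Big|\sum_{i\text{ in-bag}}h_i\varepsilon_i\Big|\le C\sqrt\omega\,n,\qquad
\Big|\sum_{i\text{ in-bag}}h_i-\frac{a_n}n\sum_{i=1}^nh_i\Big|\le C\sqrt\omega\,n .
\]
Choosing the signs leaf by leaf shows that $\sum_LN(L)|\bar\varepsilon_L|$ and $\sum_L|N(L)-a_nn_L/n|$ are both at most $C\sqrt\omega\,n$. Since the noise is bounded, the variable $V=n^{-1}\sum_Ln_L\bar\varepsilon_L^2$ is bounded, and is at most $C\sqrt\omega$ with probability tending to one.

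Let $V_\ell$ be this variable for tree $\ell$, and let $e_i$ be the average over $\Lambda_i$ of the noise means of the leaves containing $X_i$. By Jensen's inequality,
\[
\frac1n\sum_{i=1}^ne_i^2\le\frac2{\kappa M}\sum_{\ell=1}^MV_\ell+\frac Cn\#\{i:|\Lambda_i|<\kappa M/2\}\le C\sqrt\omega+o_p(1).
\]
The triangle inequality gives $\Err^{1/2}\le\sigma+C\omega^{1/4}+o_p(1)$.
\end{proof}

\end{document}
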